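# Frequent Value-at-Risk Constraints Become Trading Constraints: Optimal Investment with S-shaped Utility under Short-Horizon Risk Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a fund manager who trades continuously in a Black–Scholes market under a convex cone constraint and whose return in each of $n$ equal periods must pass a risk test. The test applies to the true conditional law of the return divided by the square root of the period length. It may be a Value-at-Risk (VaR) limit, a positive expected shortfall (ES) limit, or any monotone, weakly closed condition that accepts cash and fair gambles of arbitrarily large variance. For continuous utilities bounded by a sublinear power, including S-shaped ones, we prove that the value converges, as $n\to\infty$, to that of a portfolio problem with a trading constraint. This constraint puts no cap on volatility. It obliges the manager to hold an additional asset that earns no risk premium. For VaR we find it explicitly. A zero VaR limit only multiplies the Sharpe ratio by an explicit constant, about $0.44$ at the 99% level, whereas an ES limit tending to zero removes the risk premium. For S-shaped utility and either test, asymptotically optimal terminal wealths have a unique limit law, which has an atom at zero if the fund starts below the concavification point.

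**2020 MSC:** 91G10, 91G70, 93E20

**Keywords:** Control, S-shaped utility, intertemporal value-at-risk constraints, trading constraint, defined contribution pension plan

## 1 Introduction

A loss-averse manager gambles when the fund is short of its target. The optimal terminal wealth is then either zero or above the point where the utility meets its concave envelope, see Carpenter (2000) and Berkelaar et al. (2004). Basak and Shapiro (2001) show that a VaR constraint on terminal wealth can deepen the losses of a risk-averse investor. Dong and Zheng (2020) solve the problem with S-shaped utility, a cone trading constraint and one terminal VaR constraint, and find that the VaR constraint can protect the members of a defined contribution (DC) pension plan. They leave intertemporal VaR constraints open. Zhu et al. (2025) extend the terminal problem to partial information.

In practice a risk limit has a short horizon and is applied many times. One line of work imposes constraints on the true distribution of wealth at a fixed number of dates, see Shi and Werker (2012), Kraft and Steffensen (2013) and Chen et al. (2018). Another imposes the limit at all times, but computes risk as if the portfolio were frozen over the risk horizon, see Yiu (2004), Cuoco et al. (2008) and Pirvu and Žitković (2009). Over a short horizon the frozen limit is a cap on volatility. In that model Cuoco et al. (2008) show that VaR limits reduce risk and are equivalent to ES limits, and Armstrong et al. (2020) show that sufficiently strict limits restrain a trader with S-shaped utility. The latter authors also argue that a trader who rolls over digital options can defeat a dynamic ES limit.

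In this paper we determine what a frequently applied limit does when it constrains the return that the manager actually produces. This is the quantity examined by a backtest of realized returns, and the manager can shape its law by trading within the period. Our results are as follows.

1. **The risk constraints converge to a trading constraint** (Theorem 4.1). This holds for limits proportional to wealth and to the square root of the period length, and for every test satisfying Assumption 2.1. The trading constraint is determined by the least variance of an acceptable payoff with a given covariance with a Gaussian variable. It is unbounded, so the frozen-portfolio model is not the limit.
2. **VaR and ES are not equivalent** (Theorem 4.5). Under every nonnegative VaR limit with tail probability $\varepsilon<1/2$, the manager keeps at least an explicit fraction $\rho(\varepsilon)$ of the Sharpe ratio. For a zero limit this fraction is exact, and the limit problem has a closed-form solution. Under ES the risk premium disappears as the limit tends to zero.
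3. **Gambling survives** (Theorems 4.1 and 4.4). None of these tests prevents concavification. For S-shaped utility and quantile-convex tests, which include VaR and ES, the terminal laws of asymptotically optimal strategies converge. If the fund starts below the concavification point, the limit law has an atom at zero.

The main difficulty is that one-period payoffs are arbitrary. Their scaled versions need not have bounded variance, or even a finite mean, so the usual consistency estimates for discrete schemes do not apply. We combine the rearrangement argument of Dybvig (1988) and He and Zhou (2011) with a compactness estimate for monotone payoffs. We also use the device, due to Krylov (2000), of mollifying a Bellman function. The optimal one-period VaR payoff has the shape found by Basak and Shapiro (2001). Related limit theorems are those of Stadje (2010) for iterated risk measures and of Kreps and Schachermayer (2020) for utility maximization without risk constraints. We know of no earlier identification of the limit studied here.

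Section 2 formulates the problem. Section 3 constructs the effective trading constraint and examines it for VaR and ES. Section 4 proves the convergence theorems. Section 5 gives numerical values and Section 6 concludes. The appendix contains the one-period estimate and the proofs of Propositions 3.1–3.3.

## 2 The investment problem with repeated risk constraints

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration $(\mathcal F_t)$. The interest rate is $r$, and the risky assets follow $dS=\mathrm{diag}(S)(\mu\,dt+\sigma\,dW)$ with constant coefficients and invertible $\sigma$. Put $\xi=\sigma^{-1}(\mu-r\mathbf 1)$. The amounts $\pi(t)$ held in the risky assets must lie in a closed convex cone $K$.

The fund receives deterministic contributions. Let $X^\pi(t)$ be its account value and $C(t)$ the present value of the contributions still to come. We work with the total wealth in time-$T$ money, $X(t)=e^{r(T-t)}(X^\pi(t)+C(t))$. Then $X(T)=X^\pi(T)$ and

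$$dX(t)=\alpha(t)^\top(\xi\,dt+dW(t)),\qquad X(0)=x>0,\tag{2.1}$$

where $\alpha(t)=e^{r(T-t)}\sigma^\top\pi(t)\in\sigma^\top K$. A strategy is *admissible* if it is progressively measurable, $\int_0^T\|\alpha\|^2dt<\infty$ a.s., and $X\ge0$.

Let $\hat\xi$ be the projection of $\xi$ on $\sigma^\top K$, and assume $\vartheta:=\|\hat\xi\|>0$. We have $\alpha^\top\xi\le\alpha^\top\hat\xi$ on $\sigma^\top K$, with equality at $\alpha=\hat\xi$. Hence $HX$ is a supermartingale for every admissible strategy, where

$$H(t)=\exp\big(-\hat\xi^\top W(t)-\vartheta^2t/2\big)$$

is the minimal pricing kernel. In particular, zero wealth is absorbing.

Throughout, $U$ is continuous on $[0,\infty)$ and, for some $C_U>0$ and $p\in(0,1)$,

$$0\le U(y)\le C_Uy^p.\tag{2.2}$$

Its concave envelope is $U^c$. We call $U$ *S-shaped* if

$$U(y)=\begin{cases}U_2(\theta)-U_2(\theta-y),&0\le y<\theta,\\ U_2(\theta)+U_1(y-\theta),&y\ge\theta.\end{cases}\tag{2.3}$$

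Here $\theta>0$, and $U_1,U_2$ are continuous, strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U_i(0)=0$ and $U_i'(0+)=\infty$. Moreover $U_1$ is unbounded and has asymptotic elasticity below one. Up to a constant, this is the utility of Dong and Zheng (2020), and it satisfies (2.2). There is a *concavification point* $z>\theta$ such that $U^c$ is linear with slope $c_z=U'(z)$ on $[0,z]$ and $\{U=U^c\}=\{0\}\cup[z,\infty)$.

Let $N$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $V(y)=\sup_{a\ge0}\{U(a)-ay\}$, $H_\eta=\exp(-\eta\sqrt TN-\eta^2T/2)$ and

$$u_0(x;\eta)=\inf_{y>0}\{E[V(yH_\eta)]+xy\}.\tag{2.4}$$

For S-shaped $U$ and $\eta>0$, this is the value without risk constraints in a market with Sharpe ratio $\eta$. It equals $E[U(X_\eta)]$, where

$$X_\eta=\big(\theta+(U_1')^{-1}(yH_\eta)\big)1_{\{yH_\eta<c_z\}}\tag{2.5}$$

and $y$ is chosen so that $E[H_\eta X_\eta]=x$, see (4.4) in Dong and Zheng (2020).

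A risk test is a set $\mathcal A$ of acceptable probability laws on $\mathbb R$.

**Assumption 2.1.**

- (A1) $\delta_0\in\mathcal A$, and every law that dominates a member of $\mathcal A$ in the first stochastic order belongs to $\mathcal A$.
- (A2) $\mathcal A$ is closed under weak convergence.
- (A3) $\mathcal A$ contains laws with mean zero and arbitrarily large finite variance.

We call $\mathcal A$ *quantile-convex* if its quantile functions form a convex set.

Given (A1), condition (A3) holds as soon as some sure loss $\ell>0$ is acceptable: take centred two-point laws with lower point $-\ell$. Thus Assumption 2.1 covers every positive limit on a normalized, monotone, cash-additive risk measure that is a weakly lower semicontinuous function of the law. Our main examples, for $0<\varepsilon<1/2$, are

$$\text{VaR:}\quad P(Z<-\ell)\le\varepsilon,\qquad \ell\ge0,\tag{2.6}$$

$$\text{ES:}\quad -\frac1\varepsilon\int_0^\varepsilon Q_Z(t)\,dt\le\ell,\qquad \ell>0,\tag{2.7}$$

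where $Q_Z$ is the quantile function. Both are quantile-convex. They satisfy (A2) by the portmanteau theorem and Fatou's lemma, respectively. For VaR with $\ell=0$, (A3) follows from centred two-point laws that lose with probability $\varepsilon$.

**Definition 2.2.** Let $h=T/n$ and $t_k=kh$. An admissible strategy is *$n$-compliant* if, for $k=0,\dots,n-1$,

$$\mathrm{Law}\Big(\frac{X(t_{k+1})-X(t_k)}{\sqrt h\,X(t_k)}\ \Big|\ \mathcal F_{t_k}\Big)\in\mathcal A\quad\text{a.s. on }\{X(t_k)>0\}.$$

For (2.6) this says that in each period the conditional probability of losing more than the fraction $\ell\sqrt h$ of wealth is at most $\varepsilon$. The manager's problem is

$$u_n=\sup\{E[U(X(T))]:\ \text{the strategy is }n\text{-compliant}\}.\tag{2.8}$$

## 3 The effective trading constraint

Let $\mathcal C$ be the set of nondecreasing $g:\mathbb R\to\mathbb R$ such that $g(N)$ has mean zero, finite variance and law in $\mathcal A$. Put

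$$m(g)=E[Ng(N)],\qquad v(g)=E[g(N)^2].$$

Then $0\le m(g)\le\sqrt{v(g)}$, and $m(g)>0$ unless $g=0$. Define

$$\Gamma=\overline{\mathrm{conv}}\{(m(g),v(g)):g\in\mathcal C\},\qquad \mathcal K=\{(m,s)\in[0,\infty)^2:(m,m^2+s^2)\in\Gamma\}.\tag{3.1}$$

Note that $v\ge m^2$ on $\Gamma$.

Let $(B_1,B_2)$ be a planar Brownian motion. A *control* is a bounded $\mathcal K$-valued process $(m,s)$, progressively measurable in its filtration. The associated wealth satisfies

$$d\bar X(t)=\bar X(t)\big[m(t)(\vartheta\,dt+dB_1(t))+s(t)\,dB_2(t)\big].\tag{3.2}$$

The limit problem is

$$u=\sup E[U(\bar X(T))],\qquad \bar X(0)=x,\tag{3.3}$$

with the supremum over all controls. It is a portfolio problem with two risky assets and constraint set $\mathcal K$. The first asset has Sharpe ratio $\vartheta$. The second has no risk premium, and represents the part of the one-period payoffs that is uncorrelated with the market.

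**Proposition 3.1.** *Under Assumption 2.1, $(0,0)\in\Gamma$, and $(m,v)\in\Gamma$ implies $(m,v')\in\Gamma$ for all $v'\ge v$. If $\mathcal A$ is quantile-convex, then $\mathcal K$ is the closed convex set*

$$\mathcal K=\{(m(g),s):\ g\in\mathcal C,\ s\ge\|g(N)-m(g)N\|_{L^2}\}.\tag{3.4}$$

*Proof.* See Appendix. □

For VaR, put $q=\Phi^{-1}(1-\varepsilon)>0$ and, for $\zeta\ge-q$,

$$\begin{aligned}D(\zeta)&=\varphi(\zeta)-\varphi(q)-\zeta\,(1-\Phi(\zeta)+\varepsilon),\\ M(\zeta)&=1-\Phi(\zeta)+\varepsilon+(\zeta+q)\varphi(q),\\ S(\zeta)&=M(\zeta)-\zeta D(\zeta)-D(\zeta)^2.\end{aligned}$$

We have $D'=-(1-\Phi+\varepsilon)<-\varepsilon$, $D(-q)=q$ and $D(0)>0$. So $D$ has a unique zero $\zeta_0$, and $\zeta_0>0$. Set

$$\rho=\rho(\varepsilon)=\sqrt{M(\zeta_0)}.\tag{3.5}$$

**Proposition 3.2.** *For the VaR test (2.6), $0<\rho<1$ and $\Gamma=\{(m,v):m\ge0,\ v\ge v_*(m)\}$, where $v_*$ is as follows.*

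*Case I: if $\ell=0$, then $v_*(m)=m^2/\rho^2$.*

*Case II: if $\ell>0$, then $v_*(m)=m^2$ for $m\le\ell/q$, and the rest of its graph is the curve*

$$\Big(\frac{\ell M(\zeta)}{D(\zeta)},\ \frac{\ell^2S(\zeta)}{D(\zeta)^2}\Big),\qquad -q<\zeta<\zeta_0.$$

*In both cases*

$$(\rho a,a^2)\in\Gamma\ \text{ for all }a\ge0,\qquad m\le\rho\sqrt v+\zeta_0\ell\ \text{ on }\Gamma.\tag{3.6}$$

*Proof.* See Appendix. □

For $\ell=0$ the set $\mathcal K$ is a convex cone, the type of trading constraint solved by Dong and Zheng (2020). For $\ell>0$ it is a general convex set, as in their Remark 3.6 and in Cvitanić and Karatzas (1992).

**Proposition 3.3.** *For the ES test (2.7) and every $k\ge0$,*

$$m\le e^{-k^2/4}\sqrt v+2k\ell\quad\text{on }\Gamma.\tag{3.7}$$

*Proof.* See Appendix. □

Taking $k=m/(4\ell)$ gives $v\ge\frac14m^2\exp(m^2/(32\ell^2))$. Thus a large market exposure $m$ requires an exponentially large variance under ES, but at most $m^2/\rho^2$ under VaR.

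## 4 Solving problem (2.8) as the constraints become frequent

We now state the main result.

**Theorem 4.1.** *Let $U$ be continuous and satisfy (2.2), and let Assumption 2.1 hold. Then*

$$\lim_{n\to\infty}u_n=u.$$

*Moreover, $u$ is unchanged when $U$ is replaced by $U^c$. In particular, $u\ge U^c(x)$.*

For $(m,v)\in\Gamma$ write

$$G^{m,v}_\tau=\exp\big((\vartheta m-v/2)\tau+\sqrt{v\tau}\,N\big).$$

This has the law of the gross return of a constant control. Put $\lambda=p\vartheta^2/(2(1-p))$. Since $v\ge m^2$, we have $p\vartheta m-p(1-p)v/2\le\lambda$ on $\Gamma$. Hence every control satisfies

$$E[\bar X(\tau)^p]\le e^{\lambda\tau}\bar X(0)^p,\tag{4.1}$$

and a similar bound holds for any other exponent in $(0,1)$.

We use twice the following consequence of Lindelöf's theorem.

**(S)** The supremum of a family of nonnegative lower semicontinuous functions on $[0,\infty)$ is the increasing limit of a sequence of maxima over finite subfamilies.

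For $\tau>0$, let $w(\tau,y)$ be the value of (3.3) with horizon $\tau$ and initial wealth $y$. Put $w(0,\cdot)=U^c$.

**Lemma 4.2.** *Each $w(\tau,\cdot)$ is concave and nondecreasing, and $U^c(y)\le w(\tau,y)\le C_Ue^{\lambda\tau}y^p$. For $\tau\ge0$, $\delta>0$ and every control,*

$$w(\tau+\delta,\bar X(0))\ge E[w(\tau,\bar X(\delta))].\tag{4.2}$$

*Proof.* Let $\tau>0$. The upper bound follows from (4.1). For a fixed control, expected utility is lower semicontinuous in initial wealth, by Fatou's lemma. At time $\delta$ we may switch to the best of finitely many controls, run on the shifted Brownian motion. So (S) and monotone convergence give (4.2) for $\tau>0$.

Let $y=ay_1+(1-a)y_2$ with $0<y_1<y<y_2$, and let $0<\delta<\tau$. By Proposition 3.1, $(0,s)\in\mathcal K$ for every $s\ge0$. On $[0,\delta]$, use this control until $\bar X$ leaves $(y_1,y_2)$, and use zero afterwards. Letting $s\to\infty$ in (4.2) gives

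$$w(\tau,y)\ge a\,w(\tau-\delta,y_1)+(1-a)\,w(\tau-\delta,y_2).$$

Path continuity and Fatou's lemma give $\liminf_{\delta\downarrow0}w(\tau-\delta,y_i)\ge w(\tau,y_i)$. Hence $w(\tau,\cdot)$ is concave. Being nonnegative, it is nondecreasing. The zero control gives $w(\tau,\cdot)\ge U$, so $w(\tau,\cdot)\ge U^c$.

Finally, for $0<\delta'<\delta$,

$$w(\delta,\bar X(0))\ge E[w(\delta',\bar X(\delta-\delta'))]\ge E[U^c(\bar X(\delta-\delta'))].$$

Letting $\delta'\downarrow0$ proves (4.2) for $\tau=0$. The other assertions for $\tau=0$ follow from (2.2). □

*Proof of Theorem 4.1.* Inequality (4.2) with $\tau=0$ and $\delta=T$ shows that $U$ and $U^c$ have the same value in (3.3). We prove convergence in three steps.

*Step 1: $\limsup u_n\le u$.* Fix $\eta>0$ and a smooth probability density $\psi$ supported in $[0,\eta]$. For $0\le k\le n$ define

$$\phi_k(y)=\int w(kh,ye^a)\psi(a)\,da,\qquad F_k(y)=\phi_k(y)+\eta e^{(\lambda+1)kh}y^p.$$

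By Lemma 4.2, $\phi_k$ is concave and nondecreasing, and for all $(m,v)\in\Gamma$,

$$w(kh,\cdot)\le\phi_k\le e^\eta w(kh,\cdot),\qquad E[\phi_k(yG_h^{m,v})]\le\phi_{k+1}(y).\tag{4.3}$$

In the variable $\log y$ we may put derivatives on $\psi$. This gives a constant $A$, independent of $k$ and $n$, such that $F=F_k$ satisfies

$$F\ge0,\quad F'\ge0,\quad |y^jF^{(j)}(y)|\le Ay^p\ \ (0\le j\le3),\quad y^2F''(y)\le-y^p/A.\tag{4.4}$$

Take an $n$-compliant strategy and condition on $\mathcal F_{t_i}$, with $X(t_i)=y>0$. Let $Z$ be the scaled return of the next period. The ratio $H(t_{i+1})/H(t_i)$ equals

$$L_h=\exp(-\vartheta\sqrt hN-\vartheta^2h/2),$$

where $N$ is standard normal and independent of $\mathcal F_{t_i}$. Under the conditional law, $Z\ge-h^{-1/2}$ and $E[L_hZ]\le0$. Let $g=Q_Z\circ\Phi$. Then $g(N)$ has the law of $Z$. As $L_h$ is decreasing in $N$, the Hardy–Littlewood inequality gives $E[L_hg(N)]\le0$.

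Lemma A.1 therefore applies. Together with (4.1) and (4.3), it gives

$$E[F_k(X(t_{i+1}))\mid\mathcal F_{t_i}]\le\phi_{k+1}(y)+\big(\eta e^{(\lambda+1)kh+\lambda h}+h\,\omega_A(h)\big)y^p.$$

The right side is at most $F_{k+1}(y)$ once $\omega_A(h)\le\eta$. At $y=0$ both sides vanish. Since $U\le F_0$, iteration with $k=n-i-1$ shows that, for large $n$,

$$u_n\le F_n(x)\le e^\eta u+\eta e^{(\lambda+1)T}x^p.$$

Let $n\to\infty$ and then $\eta\downarrow0$.

*Step 2: constant controls can be approximated.* Let $\mathcal R(\tau)$ be the set of weak limits, as $n\to\infty$, of the laws of $X(\lfloor\tau/h\rfloor h)/X(0)$ under $n$-compliant strategies. A diagonal argument shows that it is weakly closed. Holding cash is compliant by (A1), and compliance is unaffected by scaling the initial wealth and the strategy.

We first record a concatenation property. Let $R_0,R_1,\dots,R_J$ be independent, with the law of $R_0$ in $\mathcal R(\delta)$ and the other laws in $\mathcal R(\tau)$, where $\tau+\delta\le T$. For every Borel map $\iota:[0,\infty)\to\{1,\dots,J\}$,

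$$\mathrm{Law}(R_0R_{\iota(R_0)})\in\mathcal R(\tau+\delta).\tag{4.5}$$

Indeed, run the approximating strategy for $R_0$. Then run the strategy selected by $\iota$ on the shifted Brownian motion, and hold cash in any remaining period. The result is compliant. If $\iota$ is a.s. continuous at $R_0$, the continuous mapping theorem proves (4.5). Any Borel $\iota$ agrees with such a map outside a set of arbitrarily small probability, so closedness gives the general case.

Now take $g\in\mathcal C$ with $g\ne0$, and write $m=m(g)>0$ and $v=v(g)$. Put

$$g_h=\max\{g,-\tfrac12h^{-1/2}\},\qquad b_h=-E[L_hg_h(N)],\qquad R=\sqrt h\,(g_h(N)+b_h).$$

We have

$$0\le E[g_h(N)]\le2\sqrt h\,E\big[g(N)^2;\ g(N)<-\tfrac12h^{-1/2}\big]=o(\sqrt h).$$

Also $g_h(N)\to g(N)$ and $(1-L_h)/\sqrt h\to\vartheta N$ in $L^2$. Hence $b_h=\vartheta m\sqrt h+o(\sqrt h)$, which is positive for small $h$. Then $R/\sqrt h\ge g(N)$, so its law is acceptable by (A1). Moreover $R\ge-\frac12$ and $E[L_hR]=0$.

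Take $N$ to be the normalized increment of $\hat\xi^\top W$ over the period. The claim $1+R$ is positive, has price one and is nondecreasing in $N$. Its Black–Scholes hedge is therefore of the form $\alpha=a(t)\hat\xi$ with $a(t)\ge0$, which respects the cone. Rolling this hedge over gives a compliant strategy with i.i.d. returns $R^{(k)}$ distributed as $R$.

We have $E[R]=\vartheta mh+o(h)$ and $E[R^2]=vh+o(h)$. The variables $R^2/h$ are uniformly integrable, because $|g_h|\le|g|$. Over $\lfloor\tau/h\rfloor$ periods, Lindeberg's theorem shows that $\sum R^{(k)}$ converges in law to a normal variable with mean $\vartheta m\tau$ and variance $v\tau$. Also $\sum(R^{(k)})^2\to v\tau$ and $\max|R^{(k)}|\to0$ in probability. Expanding the logarithm, $\prod(1+R^{(k)})$ converges in law to $G_\tau^{m,v}$.

The case $g=0$ is cash. By (4.5) we obtain convex combinations of the pairs $(m(g),v(g))$, and by closedness their limits. Thus

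$$\mathrm{Law}(G_\tau^{m,v})\in\mathcal R(\tau)\quad\text{for all }(m,v)\in\Gamma.\tag{4.6}$$

*Step 3: $\liminf u_n\ge u$.* Put

$$f_\tau(y)=\sup\{E[U(yR)]:\mathrm{Law}(R)\in\mathcal R(\tau)\}.$$

Then $f_0=U$. Since $U$ is continuous and nonnegative, $\liminf u_n\ge f_T(x)$. By (S), (4.5) and (4.6),

$$f_{\tau+\delta}(y)\ge E[f_\tau(yG_\delta^{m,v})],\qquad(m,v)\in\Gamma.$$

Backward induction gives $E[U(\bar X(T))]\le f_T(x)$ for every control that is constant between the points of a deterministic grid.

A general control takes values in a compact subset of $\mathcal K$. Approximate it in $L^2(dt\otimes dP)$ by adapted step processes, and apply a Borel nearest-point map onto that subset. This at most doubles the error. The terminal wealths converge in probability, so Fatou's lemma extends the bound to all controls. Hence $u\le f_T(x)$. □

We next bound the limit problem by a Black–Scholes problem.

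**Lemma 4.3.** *Suppose that $m\le\eta\sqrt v+\beta$ on $\Gamma$, where $\eta>0$ and $\beta\ge0$. Put $x_\beta=xe^{\vartheta\beta T}$. Then $u\le u_0(x_\beta;\eta\vartheta)$, and for every control and every $a>x_\beta$,*

$$P(\bar X(T)>a)\le\Phi\big(\Phi^{-1}(x_\beta/a)+\eta\vartheta\sqrt T\big).\tag{4.7}$$

*Proof.* Let $e(t)$ be the unit vector in the direction of $(m(t),s(t))$, with $e=(1,0)$ when the control is zero. By Lévy's theorem, $\tilde B=\int e^\top dB$ is a Brownian motion. Put $Y(t)=\exp(-\eta\vartheta\tilde B(t)-\eta^2\vartheta^2t/2)$.

The relative drift of $e^{-\vartheta\beta t}Y\bar X$ is $\vartheta(m-\eta\sqrt{m^2+s^2}-\beta)\le0$. Hence $E[Y(T)\bar X(T)]\le x_\beta$. Since $Y(T)$ has the law of $H_{\eta\vartheta}$, the first claim follows from $U(a)\le V(y)+ay$.

For any event $E'$, the Neyman–Pearson lemma gives

$$E[Y(T);E']\ge\Phi\big(\Phi^{-1}(P(E'))-\eta\vartheta\sqrt T\big).$$

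Taking $E'=\{\bar X(T)>a\}$ proves (4.7). □

Call a sequence of $n$-compliant strategies, with wealth processes $X_n$, *asymptotically optimal* if $u_n-E[U(X_n(T))]\to0$.

**Theorem 4.4.** *Let $U$ be S-shaped, and let $\mathcal A$ be quantile-convex and satisfy Assumption 2.1. There is a probability law $\nu$ on $\{0\}\cup[z,\infty)$ such that $\mathrm{Law}(X_n(T))\to\nu$ weakly for every asymptotically optimal sequence. Every maximizing sequence for (3.3) has the same limit law. If $x<z$, then*

$$\nu(\{0\})\ge\Phi\big(-\Phi^{-1}(x/z)-\vartheta\sqrt T\big)>0.\tag{4.8}$$

*Proof.* Since $\mathcal K$ is convex, the terminal wealths in (3.3) form a convex set. Let $(\bar X_j)$ be the terminal wealths of a maximizing sequence. By (4.1) with an exponent in $(p,1)$, they are tight and $U^c(\bar X_j)$ is uniformly integrable. Theorem 4.1 gives $E[(U^c-U)(\bar X_j)]\to0$ and

$$E\Big[U^c\Big(\frac{\bar X_i+\bar X_j}2\Big)-\frac{U^c(\bar X_i)+U^c(\bar X_j)}2\Big]\to0\qquad(i,j\to\infty).$$

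The integrand is a continuous nonnegative function of $(\bar X_i,\bar X_j)$. It vanishes only if $\bar X_i\vee z=\bar X_j\vee z$, because $U^c$ is strictly concave on $[z,\infty)$. By tightness, $\bar X_j\vee z$ converges in probability to some $Y$. Interlacing two maximizing sequences shows that $Y$ does not depend on the sequence.

Any weak limit point $\nu$ of the laws of $\bar X_j$ is carried by $\{U=U^c\}=\{0\}\cup[z,\infty)$. Its image under $a\mapsto a\vee z$ is the law of $Y$, and

$$u=\int U\,d\nu=E[U(Y)]-U(z)\,\nu(\{0\}).$$

These properties determine $\nu$. So all maximizing sequences converge in law to $\nu$. Applying (4.7) with $\eta=1$, $\beta=0$ and $a\uparrow z$ gives (4.8).

Now let $f$ be continuous with compact support in $(0,\infty)$. For small $|\delta|$, the function $U+\delta f$ satisfies (2.2). Let $u(\delta)$ be its value in (3.3), and let $\bar X^\delta$ be a $\delta^2$-optimal terminal wealth. Applying Theorem 4.1 to both $U$ and $U+\delta f$ gives

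$$\limsup_n\delta E[f(X_n(T))]\le u(\delta)-u\le\delta E[f(\bar X^\delta)]+\delta^2.$$

Since $f$ is bounded, $\bar X^\delta$ is maximizing for $U$ as $\delta\to0$. Hence $E[f(\bar X^\delta)]\to\int f\,d\nu$. Using both signs of $\delta$, we obtain $E[f(X_n(T))]\to\int f\,d\nu$.

The laws of $X_n(T)$ are tight, because $E[H(T)X_n(T)]\le x$. Every limit point is a probability law on $[0,\infty)$ that agrees with $\nu$ on $(0,\infty)$, and therefore equals $\nu$. □

**Theorem 4.5.** *Let $U$ be S-shaped.*

*(i) For the VaR test (2.6) and every $\ell\ge0$,*

$$u_0(x;\rho\vartheta)\le\lim_nu_n\le u_0\big(xe^{\vartheta\zeta_0\ell T};\rho\vartheta\big).\tag{4.9}$$

*For $\ell=0$, the limit is $u_0(x;\rho\vartheta)$, and $\nu$ is the law of $X_{\rho\vartheta}$ in (2.5).*

*(ii) For the ES test (2.7), $\lim_{\ell\downarrow0}\lim_nu_n=U^c(x)$. If $x<z$, then $\liminf_{\ell\downarrow0}\nu(\{0\})\ge1-x/z$.*

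*Proof.* (i) The upper bound follows from Theorem 4.1, (3.6) and Lemma 4.3.

By (3.6), $\mathcal K$ contains the ray $a(\rho,\sqrt{1-\rho^2})$, $a\ge0$. On this ray (3.2) reads

$$d\bar X=\bar X\,a\,(\rho\vartheta\,dt+d\tilde B),\qquad \tilde B=\rho B_1+\sqrt{1-\rho^2}\,B_2.$$

In this market, realize $X_{\rho\vartheta}$ as a nondecreasing function of $\tilde B(T)$. Truncate that function at $j$, average it over the window of length $1/j$ to the left of each point, add $1/j$, and rescale it to have price $x$. The scaling factors tend to one by dominated convergence.

The resulting payoffs are nondecreasing, Lipschitz and bounded away from zero. Their hedging proportions $a(t)$ are therefore bounded and nonnegative. The payoffs converge a.s. to $X_{\rho\vartheta}$, so Fatou's lemma gives the lower bound. For $\ell=0$ they form a maximizing sequence, and Theorem 4.4 identifies $\nu$.

(ii) By Theorem 4.1, Proposition 3.3 and Lemma 4.3,

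$$U^c(x)\le u\le u_0\big(xe^{2k\ell\vartheta T};e^{-k^2/4}\vartheta\big).$$

The function $V$ is continuous and $0\le V(y)\le Cy^{-p/(1-p)}$. Hence $E[V(yH_\eta)]\to V(y)$ as $\eta\to0$. Letting $\ell\downarrow0$ and then $k\to\infty$ gives

$$\limsup_{\ell\downarrow0}u\le\inf_{y>0}\{V(y)+xy\}=U^c(x).$$

Taking the same limits in (4.7), and then $a\uparrow z$, proves the last claim. □

**Remark 4.6.** The frozen-portfolio convention keeps only the Gaussian members of $\mathcal C$. It corresponds to (3.3) with $s=0$ and $m$ bounded by a multiple of $\ell$, namely $\ell/q$ for VaR. Its value tends to $U(x)$ as $\ell\downarrow0$. For S-shaped $U$ and $x<z$, a vanishing limit therefore gives three different values:

$$\underbrace{U(x)}_{\text{frozen VaR or ES}}\ <\ \underbrace{U^c(x)}_{\text{ES}}\ <\ \underbrace{u_0(x;\rho\vartheta)}_{\text{VaR}}.$$

The second inequality holds because (2.5) is the unique optimizer for $U^c$ and is not constant.

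**Remark 4.7.** A strategy that complies with a zero VaR limit complies with every nonnegative adapted limit. So $u_0(x;\rho\vartheta)$ is also an asymptotic lower bound for constant, wealth-dependent and path-dependent VaR limits. If the limit is at most $\ell_n\sqrt h\,X(t_k)$ with $\ell_n\to0$, then (4.9) shows that the value converges to this bound.

**Remark 4.8.** Let $U(y)=y^p$, and let $a=\vartheta/(1-p)$ be the unconstrained optimal volatility. Itô's formula gives

$$u=x^p\exp\Big(p(1-p)T\max_\Gamma\{am-v/2\}\Big).$$

For a VaR limit with $\ell<aq$, the proof of Proposition 3.2 gives the maximizer $(aM(\zeta),a^2S(\zeta))$, where $D(\zeta)=\ell/a$. On $[-q,\zeta_0]$ we have $S'=-2D\,(\Phi-\varepsilon)\le0$, and $S(\zeta_0)=\rho^2$. Thus no limit $\ell\ge0$ brings the optimal volatility in (3.3) below $\rho a$.

## 5 Numerical analysis

Table 1 evaluates (3.5). All figures in this section are rounded.

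**Table 1: the fraction of the Sharpe ratio left by a zero VaR limit**

| $\varepsilon$ | 0.05 | 0.025 | 0.01 | 0.005 | 0.001 |
|---|---|---|---|---|---|
| $\zeta_0$ | 0.72 | 1.00 | 1.36 | 1.61 | 2.16 |
| $\rho(\varepsilon)$ | 0.728 | 0.597 | 0.442 | 0.345 | 0.185 |

We next use the benchmark data of Dong and Zheng (2020). They give $\vartheta=0.1435$, $T=40$, $x=84.02$, $U_1(y)=y^{0.4}$ and $U_2(y)=2.25y^{0.2}$. Put $s=\eta\sqrt T$ and $k=s/0.6$. By (2.5), $P(X_\eta=0)=\Phi(-b-s)$, where $b$ solves

$$\theta\,\Phi(b)+(z-\theta)e^{kb+k^2/2}\,\Phi(b+k)=x.$$

**Table 2: mass at zero of the limiting optimal terminal wealth**

| | No risk constraint | VaR, $\ell=0$, $\varepsilon=0.05$ | VaR, $\ell=0$, $\varepsilon=0.01$ |
|---|---|---|---|
| $\theta=40$, $z=45.3$ | 0.047 | 0.018 | 0.0006 |
| $\theta=200$, $z=237.7$ | 0.41 | 0.46 | 0.53 |

The entry $0.047$ agrees with Table 1 of Dong and Zheng (2020). With the low reference point, the repeated constraint protects the members. With the high reference point, it raises the probability of ruin: the manager still gambles to reach $z$, but at worse odds. In that case Theorem 4.5(ii) gives a mass of at least $0.64$ as an ES limit tends to zero. The frozen-portfolio model gives no mass to zero in any of these cases.

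## 6 Conclusions

Repeated short-horizon risk constraints that satisfy Assumption 2.1 converge to the trading constraint (3.1). They charge for market exposure in unrewarded variance and leave volatility uncapped. Under VaR the required variance is at most quadratic in the exposure, so the manager keeps a fixed fraction of the Sharpe ratio. Under ES it grows exponentially. Neither test stops a loss-averse manager who starts below the concavification point from risking the whole fund.

The convergence theorem assumes constant market coefficients and limits proportional to wealth, and it gives no rate. For other VaR limits we have only the conclusions of Remark 4.7. The exact limit for general wealth-dependent limits, and for markets with default risk, remains open.

## A Appendix

The following estimate is used in Step 1 of the proof of Theorem 4.1. Recall that $L_h=\exp(-\vartheta\sqrt hN-\vartheta^2h/2)$.

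**Lemma A.1.** *For each $A\ge1$ there is a function $\omega_A$, with $\omega_A(h)\to0$ as $h\to0$, that has the following property. Let $F$ satisfy (4.4), with $F(0)=0$, and let $y>0$. Let $g\ge-h^{-1/2}$ be nondecreasing, with $\mathrm{Law}(g(N))\in\mathcal A$ and $E[L_hg(N)]\le0$. Then*

$$E\big[F\big(y(1+\sqrt h\,g(N))\big)\big]\le\sup_{(m,v)\in\Gamma}E\big[F(yG_h^{m,v})\big]+h\,\omega_A(h)\,y^p.$$

*Proof.* Suppose not. Then there are $\delta>0$ and a sequence $(h_j,F_j,y_j,g_j)$ as in the statement, with $h_j\to0$, such that

$$E[f_j(R_j)]\ge\sup_\Gamma E\big[f_j(G_{h_j}^{m,v}-1)\big]+\delta h_j.\tag{A.1}$$

Here $f_j(r)=y_j^{-p}F_j(y_j(1+r))$, $Z_j=g_j(N)$ and $R_j=\sqrt{h_j}Z_j$. Write $L_j=L_{h_j}$. The constants $C$ below do not depend on $j$.

By (4.4), $0\le f_j(r)\le A(1+r)^p$, and $|f_j'''|\le8A$ on $[-\frac12,\frac12]$. Passing to a subsequence, we may assume

$$b_j:=f_j'(0)\to b\in[0,A],\qquad a_j:=-f_j''(0)\to a\in[1/A,A].$$

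Also $f_j''\le-1/(4A)$ on $(-1,1]$. With $\kappa=1/(8A)$, this and concavity give

$$f_j(r)-f_j(0)-b_jr\le-\kappa\min\{r^2,|r|\},\qquad r\ge-1.\tag{A.2}$$

*Removing extreme market moves.* Let $E_j=\{|N|\le h_j^{-1/4}\}$. The probability of $E_j^c$ is smaller than any power of $h_j$, and each real power of $L_j$ has bounded expectation. Since $E[L_j(1+R_j)]\le1$, Hölder's inequality gives

$$E[(1+R_j)^p;E_j^c]\le E\big[L_j^{-p/(1-p)};E_j^c\big]^{1-p}=o(h_j).$$

Moreover $E[-L_jR_j;E_j^c]\le E[L_j;E_j^c]=o(h_j)$. Using $b_jE[L_jR_j]\le0$, we obtain

$$\frac{E[f_j(R_j)]-f_j(0)}{h_j}\le E[J_j]+o(1),\tag{A.3}$$

where

$$J_j=\Big(\frac{f_j(R_j)-f_j(0)-b_jR_j}{h_j}+b_j\frac{1-L_j}{\sqrt{h_j}}Z_j\Big)1_{E_j}.$$

*Compactness.* Put $\chi_j=\min\{Z_j^2,|Z_j|/\sqrt{h_j}\}\,1_{E_j}$. On $E_j$, for large $j$,

$$b_j\frac{|1-L_j|}{\sqrt{h_j}}\le C(1+|N|)\le\frac\kappa{2\sqrt{h_j}}.$$

Use the first bound and Young's inequality where $|Z_j|\le h_j^{-1/2}$, and the second bound elsewhere. With (A.2) this yields

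$$J_j\le C(1+N^2)-\tfrac\kappa2\chi_j.\tag{A.4}$$

Since $(0,0)\in\Gamma$, the left side of (A.3) is positive by (A.1). Hence $E[\chi_j]\le C$.

As the $g_j$ are monotone, they are therefore uniformly bounded on compact sets. By Helly's theorem, along a subsequence $Z_j\to Z=g(N)$ a.s., with $g$ nondecreasing. Fatou's lemma gives $E[Z^2]<\infty$, and (A2) gives $\mathrm{Law}(Z)\in\mathcal A$.

For $k\ge1$,

$$E\big[|Z_j|;\ \{|Z_j|>k\}\cap E_j\big]\le C\max\{1/k,\sqrt{h_j}\}.$$

Thus $Z_j1_{E_j}\to Z$ in $L^1$. Since $L_j\to1$ uniformly on $E_j$, we get $E[L_jZ_j;E_j]\to E[Z]$. On the other hand,

$$E[L_jZ_j;E_j]\le-E[L_jZ_j;E_j^c]\le h_j^{-1/2}E[L_j;E_j^c]\to0.$$

Hence $E[Z]\le0$. By (A1), $g-E[Z]$ belongs to $\mathcal C$. Its pair $(m,v)\in\Gamma$ satisfies $m=E[NZ]$ and $v\le E[Z^2]$.

*Passing to the limit.* We have $J_j\to\vartheta bNZ-aZ^2/2$ a.s. By (A.3), (A.4) and Fatou's lemma,

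$$\limsup_j\frac{E[f_j(R_j)]-f_j(0)}{h_j}\le\vartheta bm-\frac{av}2.\tag{A.5}$$

For this fixed pair $(m,v)$, put $\Lambda_j(y)=\vartheta m\,yF_j'(y)+\frac12vy^2F_j''(y)$. By (4.4), $|\Lambda_j(yc)-\Lambda_j(y)|\le Cy^p|c^p-1|$ for all $c>0$. Itô's formula then gives

$$\frac{E[f_j(G^{m,v}_{h_j}-1)]-f_j(0)}{h_j}=\frac1{h_jy_j^p}\int_0^{h_j}E[\Lambda_j(y_jG_t^{m,v})]\,dt\ \longrightarrow\ \vartheta bm-\frac{av}2.$$

Together with (A.5), this contradicts (A.1). □

**Proof of Proposition 3.1**

By (A1), $0\in\mathcal C$. By (A3) there are $(m_j,v_j)\in\Gamma$ with $v_j\to\infty$, and $m_j\le\sqrt{v_j}$. For $(m,v)\in\Gamma$ and $c>0$,

$$\Big(1-\frac c{v_j}\Big)(m,v)+\frac c{v_j}(m_j,v_j)\to(m,v+c).$$

This proves the first claim.

Let $\mathcal A$ be quantile-convex, so that $\mathcal C$ is convex. Since $m(\cdot)$ is linear and $v(\cdot)$ is convex, the set

$$\Gamma_1=\{(m(g),v):g\in\mathcal C,\ v\ge v(g)\}$$

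is convex. It is also closed. Indeed, by Helly's theorem and (A2), an $L^2$-bounded sequence in $\mathcal C$ has a subsequence converging a.e. and weakly in $L^2$ to a member of $\mathcal C$. Along it $m(\cdot)$ converges and $v(\cdot)$ is lower semicontinuous.

Hence $\Gamma=\Gamma_1$. The identity $v(g)=m(g)^2+\|g(N)-m(g)N\|_{L^2}^2$ gives (3.4). That set is convex because $g\mapsto\|g(N)-m(g)N\|_{L^2}$ is convex, and it is closed by (3.1). □

**Proof of Proposition 3.2**

A nondecreasing $g$ passes the test (2.6) if and only if $g\ge-\ell$ on $(-q,\infty)$. For $\zeta\ge-q$ let

$$\gamma_\zeta(y)=(y-\zeta)1_{\{y\notin(-q,\zeta)\}}.$$

This function is nondecreasing, and it is nonnegative on $(-q,\infty)$. Gaussian integration gives

$$E[\gamma_\zeta(N)]=D(\zeta),\qquad E[N\gamma_\zeta(N)]=M(\zeta),\qquad \mathrm{Var}\,\gamma_\zeta(N)=S(\zeta).$$

In particular, $\gamma_{\zeta_0}\in\mathcal C$ and $m(\gamma_{\zeta_0})=v(\gamma_{\zeta_0})=\rho^2$. Since $\gamma_{\zeta_0}$ is nonzero and not linear, the Cauchy–Schwarz inequality gives $0<\rho<1$. The functions $a\gamma_{\zeta_0}/\rho$, $a\ge0$, prove the first part of (3.6).

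For $g\in\mathcal C$ and every $\zeta\ge-q$,

$$E\big[(N-\zeta-\gamma_\zeta(N))(g(N)+\ell)\big]=E\big[(N-\zeta)(g(N)+\ell);\,-q<N<\zeta\big]\le0.\tag{A.6}$$

At $\zeta=\zeta_0$ this gives

$$m(g)\le E[\gamma_{\zeta_0}(N)g(N)]+\zeta_0\ell\le\rho\sqrt{v(g)}+\zeta_0\ell.$$

The set defined by the resulting inequality is closed and convex, so it contains $\Gamma$. This proves (3.6). Together with Proposition 3.1 it also proves Case I.

For $a>\ell/q$, choose $\zeta\in(-q,\zeta_0]$ with $D(\zeta)=\ell/a$, and put $g^*=a\gamma_\zeta-\ell\in\mathcal C$. Equality holds in (A.6) for $g^*$. Since members of $\mathcal C$ are centred,

$$E\big[(aN-g^*(N))(g(N)-g^*(N))\big]\le0\qquad\text{for all }g\in\mathcal C.$$

Thus $g^*(N)$ is the $L^2$-projection of $aN$ on $\{g(N):g\in\mathcal C\}$. Equivalently, $g^*$ maximizes $am(g)-v(g)/2$. Its pair $(aM(\zeta),a^2S(\zeta))$ therefore maximizes $am-v/2$ on $\Gamma$, and lies on the lower boundary of $\Gamma$.

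Now let $\ell>0$. The first coordinate $\ell M(\zeta)/D(\zeta)$ is continuous in $\zeta$. It tends to $\ell/q$ as $\zeta\downarrow-q$ and to infinity as $\zeta\uparrow\zeta_0$, so it takes every value above $\ell/q$. For $m\le\ell/q$, the linear function $g(y)=my$ belongs to $\mathcal C$ and attains the bound $v=m^2$. This proves Case II. □

**Proof of Proposition 3.3**

Let $g\in\mathcal C$ and $Z=g(N)$. The function $I(t)=\int_0^tQ_Z$ is convex, vanishes at $0$ and $1$, and has minimum $-E[Z^-]$. Therefore

$$-\varepsilon\ell\le I(\varepsilon)\le-\min\{\varepsilon,1-\varepsilon\}E[Z^-]=-\varepsilon E[Z^-].$$

Hence $E|Z|\le2\ell$. For $k\ge0$,

$$E\big[((|N|-k)^+)^2\big]=2\int_0^\infty t^2\varphi(t+k)\,dt\le e^{-k^2/2}.$$

It follows that

$$m(g)\le kE|Z|+E\big[(|N|-k)^+|Z|\big]\le2k\ell+e^{-k^2/4}\sqrt{v(g)}.$$

As before, the inequality extends to the closed convex hull $\Gamma$. □
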